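# Lukewarm Water: Minimax Rates for Monitoring a Single Preference Shock under Polyhedral Risk Profiles

Claude

*Autonomous unpublished manuscript*

**Problem definition.** A retailer knows its customers' current preferences and expects at most one abrupt shift, whose time and form are unknown. Clemente, Prokopyev and Sauré identify two regimes. Apart from relearning, regret has order $\log T$ if the shift is uniformly visible in the sales of the current optimal assortment. It has order $\sqrt T$, up to a logarithm, if the shift is invisible there. We ask which rates lie in between. ***Methodology and results.*** We study risk profiles described by finitely many linear constraints on pre- and post-change choice probabilities. We assume that each shift is large on some assortment and replaces one unique optimal assortment by another, and that choice probabilities stay away from zero. We do not assume a uniform optimality gap. Up to profile-dependent constants, the worst-case minimax regret is either $\log T$ or $T^{\alpha}$, where
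$$\alpha=\frac{2-2^{-k}-2^{-\ell}}{4-2^{-k}-2^{1-\ell}},\qquad k,\ell\in\{0,1,\dots,\infty\},\quad \ell\ge\max\{k,1\}.$$
A finite procedure computes $k$ and $\ell$. As the number of products varies, every such exponent occurs with multinomial logit preferences. ***Managerial implications.*** Nearly optimal assortments are cheap sensors. When the risk profile ties their cost to the visibility of a shift, using them lowers regret by a power of the horizon.

## 1 Introduction

A retailer can learn of a shift in preferences by watching the assortment it already offers, or by paying to offer other assortments. Clemente, Prokopyev and Sauré (henceforth CPS) call these passive and active monitoring. In their Section 5, the passive signal is either bounded below or exactly zero.

Simple risk profiles fall in neither class. Suppose that a challenger product may rise to the incumbent's current popularity while the incumbent declines by an unknown amount. Every such shift leaves a trace in the incumbent's sales, but the trace can be arbitrarily faint. The faintest shifts are also the least harmful. We show that the minimax regret of this profile has order $T^{1/3}$, and that infinitely many other intermediate rates exist.

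**Objective.** We determine how far the $\sqrt T$ cost of active monitoring can be reduced by linear restrictions on the shift.

**Model.** We use the single-change model and the worst-case criterion of CPS. They assume a positive optimality gap that may depend on $T$. We instead fix one profile for all horizons and allow its gaps to approach zero.

| | $\ell=k$ | $\ell=k+1$ | $\ell=k+2$ | $\cdots$ | $\ell=\infty$ |
|---|---|---|---|---|---|
| $k=0$ | $\log T$ | $T^{1/4}$ | $T^{3/10}$ | $\cdots$ | $T^{1/3}$ |
| $k=1$ | $T^{2/5}$ | $T^{5/12}$ | $T^{11/26}$ | $\cdots$ | $T^{3/7}$ |
| $k=2$ | $T^{6/13}$ | $T^{13/28}$ | $T^{27/58}$ | $\cdots$ | $T^{7/15}$ |
| $\vdots$ | | | | | |
| $k=\infty$ | | | | | $T^{1/2}$ |

Table 1: Minimax rates of polyhedral risk profiles under assumptions (A1)–(A3) of Section 3. The two regimes of CPS are the first and last entries.

**Contributions.** All results below assume (A1)–(A3).

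First, we prove a lower bound and a matching upper bound, up to constants, for every polyhedral profile. The rate is always an entry of Table 1. In particular, no such profile has a rate strictly between $\log T$ and $T^{1/4}$, or strictly between $T^{1/3}$ and $T^{2/5}$.

Second, we realize every entry with multinomial logit (MNL) preferences and one product on display. The list therefore cannot be shortened.

Third, for any profile, polyhedral or not, our strategy costs $\mathcal O(\sqrt T)$ plus relearning. This removes the logarithmic factor that separates the monitoring costs in Propositions 1 and 2 of CPS.

**Managerial insights.** Visibility in current sales does not by itself determine the cost of monitoring. Among the shifts that are nearly invisible, the retailer should ask which assortments are nearly free to offer, and what those assortments would reveal. Repeating this question on the shifts that remain hidden determines the rate.

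**Organization.** Section 2 discusses earlier work and Section 3 states the model. Section 4 gives the lower bound and the strategy. Section 5 classifies the rates, and Section 6 concludes. Proofs are in the Electronic Companion.

## 2 Literature review

**Decisions under an abrupt change.** Besbes and Zeevi (2011) obtain the rates $\log T$ and $\sqrt T$ for pricing with an unknown change time. CPS carry this distinction to assortments with unknown post-change preferences. These two papers are the closest to ours. Garivier and Moulines (2011) prove a square-root lower bound for switching bandits. Recent work obtains logarithmic lower bounds for tracking with free observations (Gafni et al. 2026) and logarithmic regret through passive detection in control (Madhusudanarao and Singh 2026). We know of no earlier classification of the intermediate rates.

**Costly detection.** Tests that end early when the data look unchanged are standard in data-efficient change detection (Banerjee and Veeravalli 2013). Auer et al. (2019) check for changes at several scales, and Gerogiannis et al. (2025), like CPS, pair a detector with a static learner. Our strategy uses all three ideas. Its new element is the choice of budgets from the geometry of the profile.

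**Classification and error bounds.** Finite partial monitoring games have only four minimax rates, up to logarithms (Bartók et al. 2014). Finite linear descriptions produce infinitely many in our problem. Our procedure resembles facial reduction (Borwein and Wolkowicz 1981), and the exponents $2^{-k}$ arise from repeated square roots, as in the error bounds of Sturm (2000). The only error bound that we use is that of Hoffman (1952).

## 3 Problem formulation

**Model primitives.** There are $N$ products with margins $w_i\in(0,1]$, and $\mathcal S$ is the set of assortments of size at most $K$. We identify a random-utility model $F$ with its vector of choice probabilities $p_i(S,F)$, for $S\in\mathcal S$ and $i\in S\cup\{0\}$. The expected revenue of $S$ is $r(S,F)=\sum_{i\in S}w_ip_i(S,F)$, and $S^*(F)$ is a maximizer.

Customers $t<\tau$ choose according to $F$, and customers $t\ge\tau$ according to $G$, with independent utilities. The change time $\tau\ge2$ is arbitrary and may exceed $T$. A policy selects each assortment from past observations, possibly at random. Its regret is its expected revenue loss over $T$ customers against offering each customer the optimal assortment.

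For a pair $z=(F,G)$, write $S_0=S^*(F)$ and define
$$c_S(z)=r(S_0,F)-r(S,F),\qquad g(z)=r(S^*(G),G)-r(S_0,G),$$
$$d_S(z)=\max_{i\in S\cup\{0\}}|p_i(S,F)-p_i(S,G)|,\qquad d_0(z)=d_{S_0}(z).$$
Thus $c_S$ is the cost of offering $S$ before the change, $g$ is the cost of missing the change, and $d_S$ is the signal at $S$.

**Risk profiles.** A *profile* is a nonempty set $\mathcal Z$ of pairs. We assume throughout that there are $\kappa,\eta>0$ such that every $z=(F,G)\in\mathcal Z$ satisfies:

- **(A1)** $S^*(F)$ and $S^*(G)$ are unique and different.
- **(A2)** $\max_S d_S(z)\ge\kappa$.
- **(A3)** $p_i(S,F)\ge\eta$ and $p_i(S,G)\ge\eta$ for all $S$ and all $i\in S\cup\{0\}$.

CPS also impose (A1), and they bound likelihood ratios in their Appendix A.3 in place of (A3). Under (A3), the Kullback–Leibler (KL) divergence at $S$ lies between $2d_S^2$ and $(K+1)d_S^2/\eta$. Hence (A2) is their separability condition.

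A profile is *polyhedral* if it is a finite union of relatively open convex polytopes, called *cells*. This covers any finite union of sets defined by finitely many strict or weak linear inequalities. The inequalities may concern choice probabilities or the weights of customer rankings, since the former are linear in the latter.

By (A1) and connectedness, both optimal assortments are constant on a cell. Therefore $c_S$ and $g$ extend to nonnegative affine functions on its closure.

**Performance.** The retailer knows $\mathcal Z$, $F$ and $T$. As in Section 5.1 of CPS, we study
$$\widetilde{\mathcal R}(\mathcal Z,T)=\sup_F\ \inf_\pi\ \sup_{G:(F,G)\in\mathcal Z}\ \sup_{\tau\ge2}\ \mathrm{Regret}^\pi(F,G,\tau,T),$$
where $F$ ranges over the pre-change models in $\mathcal Z$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that may depend on the profile, the margins, $N$ and $K$. They never depend on $T$, $\tau$ or the pair. All rate statements are for sufficiently large $T$.

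## 4 The price of partial detectability

### 4.1 The type of a cell

Let $P_0$ be the closure of a cell. For $i\ge0$, define
$$\mathcal S_i=\{S\in\mathcal S: c_S=0\text{ on }P_i\},\qquad P_{i+1}=\{z\in P_0: d_S(z)=0\text{ for all }S\in\mathcal S_i\}.$$
The assortments in $\mathcal S_i$ are free throughout $P_i$, and $P_{i+1}$ holds the shifts that none of them reveals.

We have $\mathcal S_0=\{S_0\}$. By induction, the sets $\mathcal S_i$ increase and the polytopes $P_i$ decrease. Once $\mathcal S_i=\mathcal S_{i+1}$, nothing changes further, so both sequences are constant for $i\ge|\mathcal S|$. Each step requires only linear programming.

The *type* of the cell is $(k,\ell)$, where
$$k=\sup\{i: g>0\text{ somewhere on }P_i\},\qquad \ell=\sup\{i:P_i\ne\emptyset\}.$$
Thus $0\le k\le\ell\le\infty$, and finite values are below $|\mathcal S|$. Put $x=2^{-k}$ and $y=2^{-\ell}$, with $2^{-\infty}=0$. The *rate* of the cell is
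$$B=\log T\ \text{ if }\ell=0,\qquad B=T^{(2-x-y)/(4-x-2y)}\ \text{ if }\ell\ge1.$$
Let $\mathcal B(\mathcal Z,T)$ be the largest rate among the cells of $\mathcal Z$.

For $\ell\ge1$, we use the scales
$$\delta=T^{-1/(4-x-2y)},\qquad \rho_*=\delta^{1-y},\qquad a_*=\delta^{y},\qquad g_*=\delta^{x-y}.$$
They satisfy
$$B=g_*/\rho_*^2=Ta_*\rho_*^2,\qquad T^{-1/3}\le\rho_*\le g_*\le1.\tag{1}$$

### 4.2 Fundamental performance limit

**Theorem 1.** *For every polyhedral profile satisfying (A1)–(A3), $\widetilde{\mathcal R}(\mathcal Z,T)\gtrsim\mathcal B(\mathcal Z,T)$. This remains true if the retailer is told the post-change preferences in advance.*

For $\ell\ge1$, the proof finds a pair with passive signal $\lesssim\rho_*$ and harm $\gtrsim g_*$, on which every active probe costs $\gtrsim a_*$ per unit of information. Passive monitoring then misses the change for about $\rho_*^{-2}$ customers and loses $g_*/\rho_*^2$. Checking actively that often costs $Ta_*\rho_*^2$. By (1), both amounts equal $B$.

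All optimality gaps of this pair are $\gtrsim T^{-1/3}$. The lower bound therefore also holds with a positive horizon-dependent gap of that order, which CPS allow.

### 4.3 A matching monitoring strategy

Let $L=\lceil\log_2T\rceil$ and $C_0=8\log(8(K+1))$. The *deviation* of a sample of choices from $S$ is the largest absolute difference between its frequencies and the probabilities $p_i(S,F)$. The strategy uses two subroutines.

**Test$(S,\theta)$.** Offer $S$ in batches of $\lceil C_0/\theta^2\rceil$ customers. After each batch, stop if the deviation of all data from this test is at most $\theta/2$. If the test has not stopped after $L$ batches, raise an alarm.

**Sweep$(f,a)$.** For each $S$ with $c_S+f\le a$, run Test$(S,\sqrt{(c_S+f)/a})$. The *budget* $a$ controls the cost of the sweep, and the *floor* $f$ controls its duration. The costs $c_S$ are known because they depend only on $F$.

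Each cell has its own monitor. For a cell with $\ell\ge1$, the *levels* are the integers $s\ge0$ with $\rho_s:=4^s\rho_*\le1$. With a sufficiently large constant $C_1$ depending on the profile, set
$$n_s=\Big\lceil \frac{C_02^s}{\rho_s^2}\Big\rceil,\qquad a_s=\frac{C_1a_*}{8^s(s+1)^2},\qquad b_s=C_1\rho_s^{\,y/(1-y)}.$$
Set $f_s=4\rho_s$, except that $f_s=1$ for type $(0,\infty)$. For a cell with $\ell=0$, compactness gives a constant $\kappa_0>0$ such that $d_0\ge\kappa_0$ on the cell.

**Algorithm 1** (Multiscale monitoring with a static policy $\mathcal A$)

1. Offer $S_0$ whenever no sweep is running. Call the customers so served *steady*.
2. For each cell with $\ell\ge1$ and each level $s$, divide the steady customers into consecutive windows of length $n_s$. At the end of each window:
   - run the *routine* Sweep$(f_s,a_s)$;
   - if the window's deviation exceeds $\rho_s/2$, also run the *triggered* Sweep$(f_s,b_s)$.
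3. For each cell with $\ell=0$, use windows of $\lceil C_0L/\kappa_0^2\rceil$ steady customers. Raise an alarm if a window's deviation exceeds $\kappa_0/2$.
4. Run sweeps that fall due together in a fixed order. At the first alarm, discard all data and run $\mathcal A$ on the remaining customers.

Let $\mathcal R^{\mathcal A}(T)$ be the worst-case regret of $\mathcal A$ over $T$ customers who all follow one admissible post-change model. The policy $\mathcal A$ may depend on $F$.

**Theorem 2.** *Assume (A1)–(A3).*

*(i) If $\mathcal Z$ is polyhedral, Algorithm 1 has regret at most $\mathcal O(\mathcal B(\mathcal Z,T))+\mathcal R^{\mathcal A}(T)$.*

*(ii) For any $\mathcal Z$, Algorithm 1 with a single monitor of type $(\infty,\infty)$ has regret at most $\mathcal O(\sqrt T)+\mathcal R^{\mathcal A}(T)$.*

In Step 2, a suspicious window only launches a sweep. Passive evidence can therefore be used at low confidence, which avoids a logarithmic loss.

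## 5 How risk profiles determine the rate

### 5.1 The classification

It remains to account for relearning. Call $\mathcal Z$ *ambiguous* if it contains pairs $(F,G)$ and $(F,G')$ with $S^*(G)\ne S^*(G')$ and with $\|G-G'\|_\infty$ arbitrarily small. The common $F$ may vary with the pair of pairs.

**Theorem 3.** *For every polyhedral profile satisfying (A1)–(A3),*
$$\widetilde{\mathcal R}(\mathcal Z,T)\asymp\begin{cases}\sqrt T&\text{if $\mathcal Z$ is ambiguous},\\ \mathcal B(\mathcal Z,T)&\text{otherwise}.\end{cases}$$

The exponent $(2-x-y)/(4-x-2y)$ increases strictly with $(k,\ell)$ in lexicographic order. Indeed, for fixed $x>0$ it decreases in $y$, and its value $(2-x)/(4-x)$ at $y=0$ is below the first value $(2-x)/(4-3x/2)$ of the next row. Reading Table 1 row by row thus lists the rates in increasing order.

**Corollary 1.** *In Theorem 3, suppose that the pre-change optimality gap is bounded below on $\mathcal Z$, as it is when $F$ is fixed. Then the rate is $\log T$, $T^{1/3}$ or $\sqrt T$. If the post-change gap is also bounded below, the rate is $\log T$ or $\sqrt T$.*

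The two rates of CPS are therefore exhaustive when both gaps are uniform.

### 5.2 Every rate occurs

Take $K=1$ and unit margins. Any purchase probabilities $q_i\in(0,1)$ then come from the MNL model with attractions $q_i/(1-q_i)$.

**Example 1.** Each row below is a profile with one cell, parameterized by $\theta\in(0,1/8)$. The first is the profile described in the introduction.

| Before the change | After the change | Type | Minimax regret |
|---|---|---|---|
| $(\frac12,\ \frac14)$ | $(\frac12-\theta,\ \frac12)$ | $(0,\infty)$ | $\Theta(T^{1/3})$ |
| $(\frac12,\ \frac12-\theta)$ | $(\frac12-\theta,\ \frac34)$ | $(1,1)$ | $\Theta(T^{2/5})$ |
| $(\frac12,\ \frac12-\theta,\ \frac12-\theta)$ | $(\frac12-\theta,\ \frac12,\ \frac14)$ | $(0,1)$ | $\Theta(T^{1/4})$ |

In every row, $P_1$ is the point $\theta=0$. It has $g>0$ only in the second row. In the first row no new assortment becomes free there, so $P_2=P_1$. In the other two, a newly free product reveals the shift, so $P_2=\emptyset$. ■

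**Proposition 1.** *For every $0\le k\le\ell\le\infty$, there is an unambiguous profile that satisfies (A1)–(A3) and consists of one cell of type $(k,\ell)$. It has MNL preferences, $K=1$ and unit margins. It uses $\ell+2$ products if $\ell<\infty$, $k+3$ products if $k<\ell=\infty$, and two products if $k=\infty$.*

## 6 Concluding remarks

Under (A1)–(A3), Table 1 lists exactly the minimax rates of polyhedral profiles with one abrupt change. Only finitely many entries can occur for a fixed number of products. The constants depend on the profile, and we have not optimized their dependence on $N$ and $K$. The classification does not cover several changes, unknown initial preferences or curved profiles. In particular, general MNL families with $K\ge2$ need not be polyhedral in their choice probabilities.

## References

Audibert, J.-Y. and Bubeck, S. (2009). "Minimax policies for adversarial and stochastic bandits". In: *Conference on Learning Theory*.

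Auer, P., Gajane, P., and Ortner, R. (2019). "Adaptively tracking the best bandit arm with an unknown number of distribution changes". In: *Conference on Learning Theory*.

Banerjee, T. and Veeravalli, V. V. (2013). "Data-efficient quickest change detection in minimax settings". In: *IEEE Transactions on Information Theory* 59.10.

Bartók, G., Foster, D. P., Pál, D., Rakhlin, A., and Szepesvári, C. (2014). "Partial monitoring: classification, regret bounds, and algorithms". In: *Mathematics of Operations Research* 39.4.

Besbes, O. and Zeevi, A. (2011). "On the minimax complexity of pricing in a changing environment". In: *Operations Research* 59.1.

Borwein, J. M. and Wolkowicz, H. (1981). "Regularizing the abstract convex program". In: *Journal of Mathematical Analysis and Applications* 83.2.

Clemente, E. C., Prokopyev, O. A., and Sauré, D. "Saving Kermit: Dynamic assortment planning in a boiling market". Working paper.

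Gafni, T., Iyengar, G., and Zeevi, A. (2026). "The cost of learning under multiple change points". arXiv:2602.11406.

Garivier, A. and Moulines, E. (2011). "On upper-confidence bound policies for switching bandit problems". In: *Algorithmic Learning Theory*.

Gerogiannis, A., Huang, Y.-H., Bose, S., and Veeravalli, V. V. (2025). "DAL: A practical prior-free black-box framework for piecewise stationary bandits". arXiv:2501.19401.

Hoffman, A. J. (1952). "On approximate solutions of systems of linear inequalities". In: *Journal of Research of the National Bureau of Standards* 49.4.

Korostelev, A. (1988). "On minimax estimation of a discontinuous signal". In: *Theory of Probability & Its Applications* 32.4.

Lattimore, T. and Szepesvári, C. (2020). *Bandit algorithms*. Cambridge University Press.

Madhusudanarao, A. Ch. and Singh, R. (2026). "Logarithmic regret via passive change detection in piecewise-stationary self-tuning regulation". arXiv:2610.10250.

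Sturm, J. F. (2000). "Error bounds for linear matrix inequalities". In: *SIAM Journal on Optimization* 10.4.

# Electronic Companion: technical proofs

**Notation and tools.** For a fixed pair and policy, $\mathbb P_\tau$ is the law of the history when the change occurs at $\tau$, and $\mathbb P_\infty$ is the law with no change. We use four standard results.

- *Hoffman (1952).* Let $P$ be a polytope and $E$ a linear map, with $Q=\{z\in P:Ez=0\}$ nonempty. There is $H<\infty$ such that $\operatorname{dist}(z,Q)\le H\|Ez\|_\infty$ for all $z\in P$.
- *Bretagnolle–Huber* (Lattimore and Szepesvári 2020, Theorem 14.2). For any event $\mathcal E$, $\ \mathbb P(\mathcal E^c)+\mathbb Q(\mathcal E)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$.
- *Audibert and Bubeck (2009).* With $m$ stationary arms and rewards in $[0,1]$, the MOSS policy has regret $\mathcal O(\sqrt{mT})$.
- *Hoeffding.* Let $\hat p$ be the frequencies of $n$ independent choices with law $p$ on at most $K+1$ outcomes. If $j\ge1$ and $n\theta^2\ge jC_0$, then
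$$\mathbb P(\|\hat p-p\|_\infty>\theta/4)\le2(K+1)e^{-n\theta^2/8}\le4^{-j}.\tag{2}$$

## E.C.1 Proofs for Section 4

### Proof of Theorem 1

Fix a cell. We choose one pair in it and give that pair to the retailer. Let $R$ be the regret of an arbitrary policy, maximized over $\tau$. We show that $R\gtrsim B$. Steps 1 and 2 treat $\ell\ge1$.

**Step 1 (A hard pair).** Let $m=\ell$ if $\ell<\infty$, and $m=|\mathcal S|+1$ otherwise. For $0\le i\le m$, fix a point $z_i$ in the relative interior of $P_i$, independently of $T$. A nonnegative affine function on $P_i$ that is not identically zero is positive at $z_i$. Define
$$t_i=\delta^{2^{-i}-y}\quad(0\le i<m),\qquad t_m=1,\qquad z=\frac{\sum_{i=0}^m t_iz_i}{\sum_{i=0}^m t_i}.$$
The weights increase from $t_0=\rho_*$ to $1$, and their sum lies in $[1,m+1]$. Since $z_0$ has positive weight, $z$ lies in the cell. All its optimality gaps are $\gtrsim t_0$. Moreover, $t_{i-1}=a_*t_i^2$ for $1\le i<m$, and also for $i=m$ when $\ell<\infty$.

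We claim that
$$d_0(z)\lesssim\rho_*,\qquad g(z)\gtrsim g_*,\qquad c_S(z)\gtrsim\max\{\rho_*,\ a_*d_S(z)^2\}\quad(S\ne S_0).\tag{3}$$

For an assortment $S$, let $i$ be the first index with $S\in\mathcal S_i$, and put $i=\infty$ if there is none. If $\ell=\infty$ and $i$ is finite, then $i<m$.

Suppose that $i\le m$. Then $d_S(z_j)=0$ for $j>i$, so convexity gives $d_S(z)\lesssim t_i$. For $S=S_0$, this is the first claim. If $1\le i\le m$, then also $c_S(z_{i-1})>0$, and so $c_S(z)\gtrsim t_{i-1}=a_*t_i^2$. If instead $i>m$, then $c_S(z_m)>0$ and $c_S(z)\gtrsim1$. This proves the third claim.

Finally, $g$ is positive at $z_{\min\{k,m\}}$, and $t_{\min\{k,m\}}=g_*$. This proves the second claim.

**Step 2 (A poorly monitored window).** We may assume $R\le B$. Let $n=\lceil\rho_*^{-2}\rceil$, which is at most $T/2$ for large $T$ by (1). The set $\{2,\dots,T\}$ contains at least $T/(4n)$ disjoint intervals of length $n$. One of them, $J$, satisfies
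$$\mathbb E_\infty\sum_{t\in J}c_{S^t}\le4Rn/T,$$
where $S^t$ is the assortment offered to customer $t$.

Let $\tau$ be the first element of $J$, and restrict both laws to the history through the end of $J$. The chain rule, (A3), (3) and (1) give
$$\mathrm{KL}(\mathbb P_\infty,\mathbb P_\tau)\lesssim\mathbb E_\infty\sum_{t\in J}d_{S^t}^2\lesssim n\rho_*^2+\frac{Rn}{Ta_*}\lesssim1.$$

Let $\mathcal E$ be the event that at least half of the customers in $J$ are offered $S_0$. Markov's inequality and (3) yield
$$\mathbb P_\infty(\mathcal E^c)\lesssim\frac{R}{T\rho_*}\le\frac RB,\qquad \mathbb P_\tau(\mathcal E)\lesssim\frac{R}{ng_*}\le\frac RB.$$
By Bretagnolle–Huber, the sum of these probabilities is $\gtrsim1$. Hence $R\gtrsim B$.

**Step 3 (The case $\ell=0$).** This step is the argument of Korostelev (1988) and Besbes and Zeevi (2011), which CPS also use. Fix any pair in the cell, and let $\gamma>0$ be the minimum of $g$ and of all $c_S$ with $S\neq S_0$. Put $m=\lfloor4R/\gamma\rfloor+1$. Let $\sigma$ be the time of the $m$-th offer different from $S_0$.

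Suppose that $\tau+2m-1\le T$. With $\mathbb P_\tau$-probability at least $3/4$, the optimality gaps of the offered assortments sum to less than $\gamma m$. On that event, $\tau\le\sigma<\tau+2m$.

This last event depends on at most $2m$ post-change choices. By (A3), its $\mathbb P_\infty$-probability is therefore at least $\frac34\eta^{2m}$. The events for $\tau=2,\,2+2m,\dots$ are disjoint, so
$$\tfrac34\,\eta^{2m}\,\lfloor(T-1)/(2m)\rfloor\le1.$$
Thus $m\gtrsim\log T$, and $R\gtrsim\log T$. ■

### Two lemmas

The upper bound uses the cheapest price of information at floor $f>0$:
$$A(z,f)=\min_{S:\,d_S(z)>0}\frac{c_S(z)+f}{d_S(z)^2}.$$
By (A2), $A(z,f)\le5/\kappa^2$ whenever $f\le4$.

**Lemma 1.** *Let $z$ lie in a cell of type $(k,\ell)$, let $\rho\in(0,4]$ satisfy $d_0(z)\le\rho$, and put $A=A(z,\rho)$. Then*
$$A\lesssim(A\rho)^y,\qquad A\,g(z)\lesssim(A\rho)^x,\tag{4}$$
*with constants independent of $\rho$.*

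*Proof.* Let $\theta_i=\max\{\rho,\ \max_{S\in\mathcal S_i}d_S(z)\}$, so that $\theta_0=\rho$. Fix $i<\ell$. Hoffman's bound gives $\operatorname{dist}(z,P_{i+1})\lesssim\theta_i$. For $S\in\mathcal S_{i+1}$, the affine function $c_S$ vanishes on $P_{i+1}$, so $c_S(z)\lesssim\theta_i$.

If $\theta_{i+1}=d_S(z)$ for some such $S$, then $A\theta_{i+1}^2\le c_S(z)+\rho\lesssim\theta_i$. Otherwise $\theta_{i+1}=\rho$, and the same bound follows from $A\lesssim1$. In both cases $(A\theta_{i+1})^2\lesssim A\theta_i$. By induction,
$$A\theta_i\lesssim(A\rho)^{2^{-i}}\qquad\text{for }0\le i\le\min\{\ell,|\mathcal S|\}.$$

If $\ell<\infty$, then $P_{\ell+1}=\emptyset$, and compactness of $P_0$ gives $\theta_\ell\gtrsim1$. This proves the first inequality. If $\ell=\infty$, that inequality is just $A\lesssim1$.

If $k<\ell$, then $g$ vanishes on the nonempty set $P_{k+1}$, so $g(z)\lesssim\theta_k$. This proves the second inequality. If $k=\ell$, it follows from the first because $g\le1$. ■

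**Lemma 2.** *Sweep$(f,a)$ has the following properties.*

*(a) It always lasts $\lesssim La/f$ customers.*

*(b) Under $F$, its expected regret is $\lesssim a$, and each of its tests raises an alarm with probability at most $T^{-2}$.*

*(c) Under $G$, if $A(z,f)\le a$, it raises an alarm with probability at least $2/3$.*

*Proof.* The batch size for a tested assortment $S$ is at most $2C_0a/(c_S+f)$. This gives (a).

Under $F$, a test survives $j$ batches with probability at most $4^{-j}$, by (2). It therefore uses at most $4/3$ batches in expectation, each costing at most $2C_0a$. It raises an alarm with probability at most $4^{-L}\le T^{-2}$. This gives (b).

If $A(z,f)\le a$, some $S$ has $\theta:=\sqrt{(c_S+f)/a}\le d_S\le1$, so the sweep includes Test$(S,\theta)$. Stopping after batch $j$ requires the frequencies to be at distance at least $\theta/2$ from their mean under $G$. By (2), the test stops without an alarm with probability at most $\sum_{j\ge1}4^{-j}=1/3$. ■

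### Proof of Theorem 2

Fix $z=(F,G)\in\mathcal Z$ and $\tau$. When bounding delays, we let the process continue beyond $T$, which can only increase them. Each monitor with $\ell\ge1$ has $y\le1/2$ and $\lesssim L$ levels. It satisfies
$$n_s\asymp8^{-s}\rho_*^{-2},\qquad b_s\le C_14^sa_*,\qquad b_0=a_0.\tag{5}$$

**Step 1 (Before the change).** The history before $\tau$ has the same law as under $\mathbb P_\infty$. Steady customers cause no regret. At most $T/n_s$ windows of level $s$ are completed, and each triggers a sweep with probability at most $4^{-2^s}$, by (2). By Lemma 2(b), (5) and (1), the sweeps of one monitor cost
$$\lesssim\sum_s\frac{T}{n_s}\big(a_s+4^{-2^s}b_s\big)\lesssim Ta_*\rho_*^2\sum_{s\ge0}\Big(\frac1{(s+1)^2}+32^s4^{-2^s}\Big)\lesssim B.$$

There are $\lesssim T$ tests and windows of type $(0,0)$. Each raises a false alarm with probability at most $T^{-2}$, by Lemma 2(b) and (2). False alarms therefore add $\lesssim1$ to the regret.

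**Step 2 (The detection delay).** Let $W$ be the number of steady customers from time $\tau$ until the first alarm, with $W=0$ after a false alarm. Put $\Phi=\max\{1,T^{1/3}d_0\}^{3/2}$. Using the monitor of a cell that contains $z$, we show that
$$g\,\mathbb E W\lesssim B,\qquad \Phi\,\mathbb E W\lesssim T^{2/3}.\tag{6}$$

If $\ell=0$, each window of post-change customers raises an alarm with probability at least $3/4$, by (2). Thus $\mathbb EW\lesssim L$, and (6) follows because $\Phi\le T^{1/2}$.

Now let $\ell\ge1$. Let $s$ be the smallest level with
$$d_0\le4\rho_s\qquad\text{and}\qquad g\le8^{s+1}g_*.$$
The last level qualifies, since there $8^{s+1}g_*\ge4\rho_s>1$.

Put $A=A(z,f_s)$. Then (4) holds with $\rho=4\rho_s$. This is Lemma 1 unless the type is $(0,\infty)$. For that type, (4) reads $A\lesssim1$ and $g\lesssim\rho$, which follow from (A2) and Lemma 1, respectively.

The first inequality in (4) gives $A\lesssim\rho_s^{y/(1-y)}\le4^sa_*$. The constant does not depend on $C_1$, so $A\le b_s$ when $C_1$ is large. By the minimality of $s$, one of three cases holds.

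*Case 1: $s=0$.* Then $A\le b_0=a_0$, so Lemma 2(c) applies to the routine sweep.

*Case 2: $d_0>\rho_s$.* By (2), a level-$s$ window of post-change customers triggers a sweep with probability at least $3/4$. Since $A\le b_s$, Lemma 2(c) applies to that sweep.

*Case 3: $g>8^sg_*$.* Here $x>0$, since $x=0$ implies $g_*=1$. Using $g_*=\rho_*^xa_*^{x-1}$, the second inequality in (4) gives $8^s\lesssim4^{sx}(A/a_*)^{x-1}$. Equivalently,
$$(8^sA/a_*)^{1-x}\lesssim2^{-sx}.$$
If $x<1$, this implies $A\lesssim a_*8^{-s}(s+1)^{-2}$. If $x=1$, it implies $s\lesssim1$, and the same bound follows from $A\lesssim4^sa_*$. These constants do not depend on $C_1$. Hence $A\le a_s$ when $C_1$ is large, and Lemma 2(c) applies to the routine sweep.

In every case, consider a level-$s$ window that begins after the change. Conditional on the past, an alarm occurs by the end of its sweeps with probability at least $1/2$. Therefore $\mathbb EW\le3n_s$.

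By (5) and (1), $g\,n_s\lesssim g_*/\rho_*^2=B$. Also $\rho_s\ge\frac14\max\{T^{-1/3},d_0\}$, so
$$n_s\asymp\rho_*^{-1/2}\rho_s^{-3/2}\lesssim T^{1/6}\cdot T^{1/2}/\Phi.$$
This proves (6).

**Step 3 (Sweeps after the change).** Each customer contributes at most $1$ to the regret, so it suffices to bound the time spent in sweeps. Fix any monitor with $\ell\ge1$, whether or not its cell contains $z$. In this step all parameters belong to that monitor, while $W$ and $\Phi$ are as in Step 2.

Put $M=La_*/\rho_*$, except that $M=L$ for type $(0,\infty)$. By Lemma 2(a), a triggered sweep lasts $\lesssim M$ customers, and a routine sweep of level $s$ lasts $\lesssim8^{-s}M$.

Let $\pi_s$ be the probability that a level-$s$ window of post-change customers triggers a sweep. If $\rho_s\ge4d_0$, then $\pi_s\le4^{-2^s}$ by (2). Otherwise $8^s=(\rho_s/\rho_*)^{3/2}\le8\Phi$. In both cases $8^s\pi_s\lesssim\Phi$.

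At level $s$, at most $1+W/n_s$ windows begin between the change and the alarm, and whether a window begins is determined by the past. Earlier windows account for $\lesssim1$ further sweeps per level. The expected post-change time in this monitor's sweeps is thus
$$\lesssim LM+\mathbb EW\sum_s\frac{M(8^{-s}+\pi_s)}{n_s}\lesssim LM\big(1+\rho_*^2\,\Phi\,\mathbb EW\big)\lesssim LM\rho_*^2T^{2/3},$$
by (5), (6) and $\rho_*\ge T^{-1/3}$.

For type $(0,\infty)$, the last expression is $L^2\lesssim B$. For every other type it equals
$$L^2\,\delta\,T^{2/3}=L^2\,\delta^{(1-x+y)/3}B\lesssim B,$$
because $1-x+y>0$ and $\delta\le T^{-1/4}$.

**Step 4 (Synthesis).** After an alarm that follows the change, $\mathcal A$ faces static preferences for at most $T$ customers. It incurs regret at most $\mathcal R^{\mathcal A}(T)$. Steady post-change customers cost $g\,\mathbb EW$. Summing Steps 1–3 over the finitely many monitors proves (i).

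For $x=y=0$, the inequalities (4) follow from (A2) and $g\le1$ alone. The argument for this monitor uses no other property of a cell, which proves (ii). ■

## E.C.2 Proofs for Section 5

### Proof of Theorem 3

**Case 1 (Unambiguous profiles).** There is $\kappa'>0$ such that $\|G-G'\|_\infty\ge\kappa'$ whenever $(F,G),(F,G')\in\mathcal Z$ and $S^*(G)\ne S^*(G')$.

Let $\mathcal A$ offer each assortment $\lceil C_0L/\kappa'^2\rceil$ times. It then commits to the optimal assortment of any $G'$ with $(F,G')\in\mathcal Z$ that is within $\kappa'/4$ of the observed frequencies. If there is no such $G'$, it commits arbitrarily.

By (2), the true $G$ qualifies with probability at least $1-|\mathcal S|T^{-2}$. On that event, every qualifying $G'$ has $S^*(G')=S^*(G)$. Hence $\mathcal R^{\mathcal A}(T)\lesssim\log T$, and Theorems 1 and 2(i) give the claim.

**Case 2 (Ambiguous profiles).** The upper bound follows from Theorem 2(ii), with MOSS on the arm set $\mathcal S$ as the static policy.

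For the lower bound, compactness and the finite number of cells give two cells $C,C'$ with different post-change optima. They contain sequences $(F_j,G_j)\in C$ and $(F_j,G_j')\in C'$ with a common limit $z_\infty$. For $\lambda=T^{-1/2}$, put
$$(F,G)=(1-\lambda)z_\infty+\lambda(F_1,G_1),\qquad (F,G')=(1-\lambda)z_\infty+\lambda(F_1,G_1').$$
These pairs lie in $C$ and $C'$, because the cells are convex and relatively open. Post-change optimality gaps are nonnegative and affine on the closure of each cell, so they are $\gtrsim\lambda$ under both $G$ and $G'$. Also $\|G-G'\|_\infty\le\lambda$.

Take $\tau=2$. The KL divergence between the two laws of the history is $\lesssim T\lambda^2=1$. Apply Bretagnolle–Huber to the event that at least half of the customers $2,\dots,T$ are offered $S^*(G)$. Under one of the two pairs, the regret is $\gtrsim\lambda T=\sqrt T$. ■

### Proof of Corollary 1

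A uniform pre-change gap makes $c_S$ positive on $P_0$ for every $S\ne S_0$. Thus $\mathcal S_i=\{S_0\}$ whenever $P_i\ne\emptyset$, and $P_i=P_1$ for all $i\ge1$. The only possible types are $(0,0)$, $(0,\infty)$ and $(\infty,\infty)$. A uniform post-change gap makes $g$ positive on $P_0$, which excludes $(0,\infty)$. Theorem 3 gives the result. ■

### Proof of Proposition 1

**Case 1 ($\ell<\infty$).** Put $m=\ell$, and let the parameters range over
$$0<\theta_0<\theta_1<\dots<\theta_m=\tfrac18.$$
Use the following purchase probabilities.

| Product | Before | After | $c_S$ | $d_S$ |
|---|---|---|---|---|
| Incumbent | $\frac12$ | $\frac12-\theta_0$ | $0$ | $\theta_0$ |
| Sensor $j$, $1\le j\le m$ | $\frac12-\theta_{j-1}$ | $\frac12-\theta_{j-1}-\theta_j$ | $\theta_{j-1}$ | $\theta_j$ |
| Challenger | $\frac12-\theta_k$ | $\frac12+\theta_k$ | $\theta_k$ | $2\theta_k$ |

These pairs form one cell. The incumbent is uniquely optimal before the change and the challenger after it. Hence (A1) holds and the profile is unambiguous. Since $\theta_m=1/8$, (A2) holds. All purchase probabilities lie in $[1/4,5/8]$, so (A3) holds. The empty assortment carries no signal and does not affect the sets $P_i$.

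We claim that $P_i$ is the face $\{\theta_0=\dots=\theta_{i-1}=0\}$ of $P_0$, for $0\le i\le m+1$. Suppose this holds for some $i\le m$. The products that are free throughout $P_i$ are the incumbent, the sensors $1,\dots,i$, and the challenger if $k<i$. Their signals all vanish exactly when $\theta_0=\dots=\theta_i=0$. This proves the claim by induction.

Consequently $P_m\ne\emptyset$ and $P_{m+1}=\emptyset$. The function $g=\theta_0+\theta_k$ is positive somewhere on $P_i$ exactly when $i\le k$. The type is $(k,\ell)$.

**Case 2 ($k<\ell=\infty$).** Use the same construction with $m=k+1$, but give sensor $m$ the constant probabilities $3/8$ before the change and $1/4$ after it. Assumptions (A1)–(A3) still hold, and the formula for $P_i$ is unchanged for $i\le m$. Sensor $m$ is never free, and every other signal vanishes on $P_m$. Hence $P_i=P_m\ne\emptyset$ for all $i\ge m$, and the type is $(k,\infty)$.

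**Case 3 ($k=\ell=\infty$).** Take the single pair with purchase probabilities $(1/2,1/4)$ before the change and $(1/2,3/4)$ after it. Every $P_i$ equals this point, and $g=1/4$ there. ■
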